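\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bs}{\setminus}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\dd}{\,\|\,}

\begin{document}

\title{A complete Markov property for Bayesian hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Javidian, Lu, Valtorta and Wang showed that a distribution that factorizes according to a directed acyclic hypergraph has the Markov properties of an associated chain graph. These properties do not see the hyperedges, and they do not imply the factorization. For finite state spaces and positive potentials, we determine \emph{all} multiplicative identities that the factorization imposes on marginal probabilities, observational and interventional alike. Each such probability has a signature that is read off the hypergraph. An identity is valid exactly when the signatures cancel, which can be tested in polynomial time, and almost every choice of potentials satisfies no other identity. In particular, we obtain a global Markov property that is complete and equivalent to the factorization. As applications, we give necessary and sufficient graphical conditions for a hypergraph to have the same factorization as a chain graph or another hypergraph, and for two hypergraphs to be indistinguishable under a given family of interventions.
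\end{abstract}

\section{Introduction}

A probabilistic graphical model can be described by a factorization or by a Markov property, that is, a list of constraints read off the graph. For Bayesian networks and LWF chain graphs the two descriptions agree on positive distributions \cite{Fry,Lau}. The global Markov property is also complete: almost every discrete distribution in the model satisfies no further conditional independence \cite{Meek,SB,Pena}.

Javidian, Lu, Valtorta and Wang \cite{JLVW} introduced \emph{Bayesian hypergraphs} in order to express finer factorizations. They proved that the factorization implies the Markov properties of a chain graph called the shadow, and that every chain graph has a canonical hypergraph with the same Markov properties and factorization. They also extended the intervention formula of Lauritzen and Richardson \cite{LR}. As they observed, their Markov properties do not imply the factorization. This leaves open which constraints a Bayesian hypergraph does impose.

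We answer this question for all constraints of the form
\begin{equation}\label{eq:identity}
\prod_{j=1}^m P\big(x^j_{A_j}\dd x^j_{I_j}\big)^{n_j}=1,\qquad n_j\in\mathbb Z,
\end{equation}
where $P(x_A\dd x_I)$ is the probability of $x_A$ when the variables in $I$ are set to $x_I$. Conditional independences, context-specific independences, vanishing log-linear interactions in a margin, equalities of interactions across margins, and the conclusions of the rules of do-calculus \cite{Pearl95} all consist of such identities. Our main result, Theorem~\ref{thm:main}, is a graphical criterion that is necessary and sufficient for \eqref{eq:identity}. It holds for all finite state spaces, including binary ones. To our knowledge it is new already for Bayesian networks and LWF chain graphs.

The criterion starts by splitting a marginal into sums over connected sets of unobserved variables. This step is familiar from the work of Castillo, Ferr\'andiz and Sanmart\'in \cite{CFS} on undirected models and of Tian and Pearl \cite{TP} on causal models. The new point is that the resulting sums, taken over all margins and all interventions at once, are multiplicatively independent. This kind of completeness is different from the completeness of do-calculus for identifying causal effects \cite{HV,SP}.

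Interactions in margins were studied by Bergsma and Rudas \cite{BR}, and faithfulness with respect to interactions by Klimova, Uhler and Rudas \cite{KUR}. The closest work on directed hypergraphs is by Enouen et al.\ \cite{EZNLZ}. They treat hyperedges whose head is a single vertex, and they describe the corresponding equivalence classes by a ``body'' and by unshielded multi-colliders. Theorem~\ref{thm:equiv} extends their criterion, and that of Frydenberg \cite{Fry} for chain graphs, to all directed acyclic hypergraphs. Theorem~\ref{thm:int} adds interventions, as Hauser and B\"uhlmann \cite{HB} did for DAGs.

Section~\ref{sec:defs} fixes the terminology and Section~\ref{sec:known} recalls the earlier results. Section~\ref{sec:markov} contains the main theorem and the new Markov properties. Sections~\ref{sec:equiv} and~\ref{sec:int} apply them to equivalence without and with interventions, and Section~\ref{sec:end} lists open questions.

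\section{Terminology and concepts}\label{sec:defs}

\subsection{Hypergraphs}

Let $V$ be a finite set. A \emph{hyperedge} is a pair $h=(T(h),H(h))$ of disjoint subsets of $V$, its \emph{tail} and its nonempty \emph{head}. We also write $h$ for $T(h)\cup H(h)$. The \emph{shadow} $\partial(\cH)$ of a set $\cH$ of hyperedges has a line $u-v$ when $u$ and $v$ lie in a common head, and an arrow $u\to v$ when $u\in T(h)$ and $v\in H(h)$ for some $h$. We call $\cH$ a \emph{directed acyclic hypergraph} (DAH) if its shadow is a chain graph, that is, has no partially directed cycle. Every DAH is assumed to contain the hyperedges $(\emptyset,\{v\})$, $v\in V$, and we omit these in examples. The convention only ensures that a vertex in no other head may have any marginal distribution, as it does in \cite{JLVW}.

Graphical terms refer to the shadow. For $B\subseteq V$, the sets $pa(B)$ and $nb(B)$ consist of the vertices outside $B$ that have an arrow, respectively a line, to a vertex of $B$, and $bd(B)=pa(B)\cup nb(B)$. The set $B$ is \emph{ancestral} if $bd(B)=\emptyset$, and $ant(B)$ is the smallest ancestral set containing $B$. Adjacency and connectedness ignore directions. The \emph{chain components} are the connected components of the graph formed by the lines. A \emph{well-ordering} lists them so that all arrows point forward. The set $nd(v)$ is obtained from $V$ by deleting the components that can be reached from the component of $v$ along lines and forward arrows, using at least one arrow. It is ancestral.

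A \emph{block} is a nonempty connected subset $B$ of a chain component. Let $E_B$ be the set of hyperedges whose head meets $B$. Their union is $B\cup bd(B)$. Borrowing a term from \cite{EZNLZ}, we call
\[
\cK(\cH)=\{S\subseteq V:\ S\subseteq h\text{ and }S\cap H(h)\ne\emptyset\text{ for some }h\in\cH\}
\]
the \emph{body} of $\cH$. It contains all singletons, and its two-element members are the adjacent pairs.

\subsection{Factorization and intervention}

Unless we say otherwise, each state space $\cX_v$ is finite and has at least two elements, two of which are named $0$ and $1$. A \emph{system of potentials} $\psi$ consists of a positive function $\psi_h(x_h)$ for each $h\in\cH$. We regard $\psi$ as a point of a positive orthant, and ``almost every'' refers to Lebesgue measure there. The potential of $(\emptyset,\{v\})$ is written $\psi_v$. For a block $B$ put
\[
Z_B(x_{bd(B)})=\sum_{x_B}\prod_{h\in E_B}\psi_h(x_h),\qquad
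k_B(x_B\mid x_{bd(B)})=Z_B^{-1}(x_{bd(B)})\prod_{h\in E_B}\psi_h(x_h).
\]
For $I\subseteq V$, let $\cD_I$ be the family of connected components of the sets $\tau\bs I$, where $\tau$ runs over the chain components. Define
\begin{equation}\label{eq:model}
P_\psi(x_{V\bs I}\dd x_I)=\prod_{B\in\cD_I}k_B(x_B\mid x_{bd(B)}).
\end{equation}
For $I=\emptyset$ this is a distribution $P_\psi$ on $\cX_V$, and $\cP(\cH)$ denotes the set of all $P_\psi$. A positive distribution \emph{factorizes} according to $\cH$, or has property (HF), if it belongs to $\cP(\cH)$.

Formula \eqref{eq:model} is the factorization (6), (8) of \cite{JLVW} when $I=\emptyset$, and their intervention formula (11), (12) in general. Indeed, potentials of non-maximal hyperedges can be absorbed into larger ones, and potentials with head inside $I$ cancel. The normalizer of $\tau\bs I$ splits into a product because a head meets at most one member of $\cD_I$.

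\begin{remark}
Equation (7) of \cite{JLVW} omits the normalizer, which is more restrictive in general. For binary variables, $\sum_{x_c}\psi_{ac}\psi_{bc}=1$ forces one of the two tables to have rank one. We always use the normalized form, which is the one that matches chain graphs and the intervention formula.
\end{remark}

\section{Markov properties of chain graphs}\label{sec:known}

The moral graph $G^m$ of a chain graph $G$ is obtained by making the parent set of each chain component complete and dropping all directions. A distribution is \emph{globally Markov} for $G$ if $A\indep B\mid C$ whenever $C$ separates $A$ from $B$ in $(G_{ant(A\cup B\cup C)})^m$. A \emph{complex} consists of a block $C$ and two non-adjacent vertices of $pa(C)$. It is \emph{minimal} if no proper subset of $C$ forms a complex with the same two vertices.

Let $\cH_G$ be the DAH with a hyperedge $(S\bs\tau,S\cap\tau)$ for each chain component $\tau$ and each complete set $S$ of $(G_{\tau\cup pa(\tau)})^m$ that meets $\tau$. Its shadow is $G$, and factorization according to $\cH_G$ is the usual LWF factorization according to $G$.

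\begin{theorem}[Frydenberg \cite{Fry}]\label{thm:fry}
A positive distribution is globally Markov for $G$ if and only if it lies in $\cP(\cH_G)$. Chain graphs with the same adjacencies and the same minimal complexes have the same positive globally Markov distributions.
\end{theorem}

The global Markov property (HG) of a DAH in \cite{JLVW} is that of its shadow. It is shown there that (HF) implies (HG) (Proposition~3) and that the converse fails (Remark~7). It is also shown that a chain graph has the same Markov properties and factorization as its canonical DAH (Theorems~3 and~4).

\section{Markov properties of Bayesian hypergraphs}\label{sec:markov}

Throughout this section $\cH$ is a fixed DAH.

\subsection{Signatures}

A \emph{factor} is either a symbol $\psi_h$, with \emph{scope} $h$, or a symbol $Z_B^{-1}$ for a block $B$, with scope $bd(B)$.

\begin{definition}
An \emph{expression} is a pair $(L,F)$, where $L\subseteq V$ and $F$ is a set of factors, such that:
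\begin{enumerate}[(E1)]
\item $\psi_v\in F$ for every $v\in L$;
\item if $Z_B^{-1}\in F$, then $nb(B)\cap L=\emptyset$;
\item if $Z_B^{-1}\in F$ and $B\subseteq L$, then $B$ meets the scope of some factor in $F\bs\{\psi_h:h\in E_B\}$.
\end{enumerate}
Its \emph{free vertices} are the vertices outside $L$ that lie in the scope of a factor of $F$. For a configuration $x$ of the free vertices, the \emph{value} of $(L,F,x)$ is
\[
W_{(L,F,x)}=\sum_{x_L}\ \prod_{\varphi\in F}\varphi(x,x_L).
\]
\end{definition}

Each value is a positive rational function of $\psi$. Conditions (E1)--(E3) remain true if $L$ is replaced by a subset.

A \emph{query} is a triple $Q=(A,I,x)$ with $A\cap I=\emptyset$ and $x\in\cX_{A\cup I}$. We write $P_\psi(Q)=P_\psi(x_A\dd x_I)$. Let $\cD_Q$ be the smallest subfamily of $\cD_I$ that contains every member meeting $A$ and that contains, along with any $B$, every member meeting $bd(B)$. Put
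\[
L_Q=\Big(\bigcup_{B\in\cD_Q}B\Big)\bs A,\qquad
F_Q=\{Z_B^{-1}:B\in\cD_Q\}\cup\{\psi_h:h\in E_B,\ B\in\cD_Q\}.
\]
This is an expression. Condition (E1) is clear, and (E2) holds because $nb(B)\subseteq I$. For (E3), a block of $\cD_Q$ that misses $A$ must meet $bd(B')$ for some $B'\in\cD_Q$, and $bd(B')$ is the scope of $Z_{B'}^{-1}$. Summing the blocks outside $\cD_Q$ out of \eqref{eq:model}, the last ones first, shows that $P_\psi(Q)$ is the value of $(L_Q,F_Q,x)$. Here and below, configurations are tacitly restricted to the free vertices.

In an expression $(L,F)$, \emph{link} two factors if their scopes share a vertex of $L$. Let $F'$ be a connected class of factors, and let $L'$ be the set of vertices of $L$ in their scopes. We call $(L',F')$ a \emph{piece} of $(L,F)$. Every factor whose scope meets $L'$ belongs to $F'$, so a piece is again an expression. The sets $L'$ are disjoint and cover $L$, so the value of an expression is the product of the values of its pieces. A piece with $L'=\emptyset$ has a single factor.

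\begin{definition}
An \emph{atom} is a triple $(L,F,x)$ in which $(L,F)$ is an expression with exactly one piece, not of the form $(\emptyset,\{Z_B^{-1}\})$, and $x$ is a configuration of its free vertices. In particular, each block $B$ gives atoms
\[
[B,x]=(B,\{\psi_h:h\in E_B\},x),\quad\text{with value }Z_B(x).
\]
For any expression $(L,F)$, the \emph{signature} $\sg(L,F,x)$ is a formal sum of atoms with one term for each piece. A piece $(\emptyset,\{Z_B^{-1}\})$ contributes $-[B,x]$, and every other piece $(L',F')$ contributes $+(L',F',x)$. The signature of a query is $\sg(Q)=\sg(L_Q,F_Q,x)$.
\end{definition}

By construction,
\begin{equation}\label{eq:log}
\sg(L,F,x)=\sum_\alpha s_\alpha\,\alpha\quad\Longrightarrow\quad
\log W_{(L,F,x)}=\sum_\alpha s_\alpha\log W_\alpha .
\end{equation}

\begin{lemma}\label{lem:nocancel}
The atoms contributed by different pieces of $(L,F)$ have different underlying expressions. Consequently $\sg(L,F,x)$ determines $L$, $F$ and $x$.
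\end{lemma}

\begin{proof}
Different pieces have disjoint nonempty sets of factors. A coincidence could therefore only occur between a piece $(\emptyset,\{Z_B^{-1}\})$ and a piece $(B,\{\psi_h:h\in E_B\})$. In that case $B\subseteq L$, and (E3) puts a further factor into the second piece, a contradiction. Hence no terms cancel in the signature. Every piece, with the configuration of its free vertices, can then be recovered from its atom and its sign.
\end{proof}

\subsection{The completeness theorem}

\begin{proposition}\label{prop:indep}
The constant $1$ and the functions $\log W_\alpha$, where $\alpha$ runs over all atoms, are linearly independent over $\mathbb R$ as functions of $\psi$.
\end{proposition}

\begin{proof}
Number the vertices $1,\dots,n$ by listing the chain components one after another in a well-ordering. The \emph{rank} of an atom $(L,F,x)$ is $\min L$, or $n+1$ if $L=\emptyset$. In an atom with $L\ne\emptyset$, every scope meets $L$. If $Z_B^{-1}$ is a factor of such an atom, then by (E2) the set $L$ contains a parent of $B$. Therefore
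\begin{equation}\label{eq:later}
Z_B^{-1}\in F\quad\Longrightarrow\quad\min B>\min L.
\end{equation}

We prove the statement for the atoms of rank at least $r$, by downward induction on $r$. The values of the atoms of rank $n+1$ are the coordinates $\psi_h(x_h)$, so the case $r=n+1$ is clear. Let $r\le n$, and assume the statement for $r+1$.

\medskip\noindent\emph{Step 1: dependence on $\psi_r$.}
The potential $\psi_r$ occurs in $Z_B$ only if $r\in B$. By \eqref{eq:later}, the value of an atom of rank greater than $r$ is therefore either an entry of $\psi_r$ or independent of $\psi_r$. Now let $\alpha=(L,F,x)$ have rank $r$. For $a\in\cX_r$ put
\[
\alpha|a=\big(L\bs\{r\},\,F,\,(x,\ x_r=a)\big).
\]
By (E1) and \eqref{eq:later}, we have $W_{\alpha|a}=\psi_r(a)\,c_\alpha(a)$, where $c_\alpha(a)$ is a positive rational function of the potentials other than $\psi_r$. Thus
\[
W_\alpha=\sum_{a\in\cX_r}\psi_r(a)\,c_\alpha(a).
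\]
Put $\rho_\alpha=c_\alpha(0)/c_\alpha(1)$.

\medskip\noindent\emph{Step 2: the function $\rho_\alpha$ determines $\alpha$.}
Suppose that $\alpha$ and $\beta$ have rank $r$ and that $\rho_\alpha=\rho_\beta$ identically. Then
\[
\log W_{\alpha|0}-\log W_{\alpha|1}=\log W_{\beta|0}-\log W_{\beta|1}.
\]
All atoms in the four signatures have rank greater than $r$. For the positive terms this holds because $r$ was removed from $L$, and for the negative terms it follows from \eqref{eq:later}. By \eqref{eq:log} and the induction hypothesis,
\begin{equation}\label{eq:four}
\sg(\alpha|0)-\sg(\alpha|1)=\sg(\beta|0)-\sg(\beta|1).
\end{equation}
The vertex $r$ is free in every piece of $(L\bs\{r\},F)$. Indeed, a piece whose scopes avoid $r$ would be a piece of $(L,F)$ without the factor $\psi_r$, whereas $(L,F)$ has only one piece. So every atom in $\sg(\alpha|a)$ assigns the state $a$ to $r$, and the same holds for $\beta$. Comparing the atoms in \eqref{eq:four} that assign $0$ to $r$ gives $\sg(\alpha|0)=\sg(\beta|0)$. Lemma~\ref{lem:nocancel} yields $\alpha=\beta$.

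\medskip\noindent\emph{Step 3: poles.}
Suppose that $\sum_\alpha s_\alpha\log W_\alpha$ is constant, where the sum is over the atoms of rank at least $r$. By Step 2, we can fix the potentials other than $\psi_r$ so that the finitely many positive numbers $\rho_\alpha$, for $\alpha$ of rank $r$, are distinct. Differentiate with respect to $t=\psi_r(1)$. Then put $\psi_r(0)=1$ and let any remaining entries of $\psi_r$ tend to $0$. By Step 1,
\[
\frac{s}{t}+\sum_{\alpha\text{ of rank }r}\frac{s_\alpha}{t+\rho_\alpha}=0\qquad\text{for all }t>0,
\]
where $s$ is the coefficient of $\log\psi_r(1)$. The poles are distinct, so $s_\alpha=0$ for every atom of rank $r$. The other coefficients vanish by the induction hypothesis.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Q_1,\dots,Q_m$ be queries and let $n_1,\dots,n_m$ be integers. The following are equivalent:
\begin{enumerate}[(i)]
\item $\prod_jP_\psi(Q_j)^{n_j}=1$ for every system of potentials $\psi$;
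\item $\prod_jP_\psi(Q_j)^{n_j}=1$ for all $\psi$ in a set of positive measure;
\item $\sum_jn_j\,\sg(Q_j)=0$.
\end{enumerate}
Condition (iii) can be tested in time polynomial in the sizes of $\cH$ and of the identity. For almost every $\psi$, the identities \eqref{eq:identity} that hold at $\psi$ are exactly those satisfying (iii).
\end{theorem}

\begin{proof}
By \eqref{eq:log}, (iii) implies (i), and Proposition~\ref{prop:indep} gives the converse. A nonzero rational function vanishes only on a null set, so (i) and (ii) are equivalent; this step is as in \cite{Meek}. There are countably many identities, which gives the last assertion.

Finally, $\cD_Q$ and the pieces of $(L_Q,F_Q)$ are found by graph searches. A signature $\sg(Q)$ has at most $|\cH|+|V|$ terms, each of polynomial size. Testing (iii) amounts to collecting equal terms.
\end{proof}

\begin{example}
Let $\cH$ have the hyperedges $(\{u\},\{v\})$ and $(\emptyset,\{v,w\})$. Put
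\[
W(x_v)=\sum_{x_u}\frac{\psi_u\psi_{uv}}{Z_{\{v,w\}}(x_u)},\qquad
W'(x_v,x_w)=\sum_{x_u}\frac{\psi_u\psi_{uv}}{Z_{\{v\}}(x_u,x_w)}.
\]
Four queries decompose into atoms as follows:
\begin{align*}
P(x_v,x_w)&=Z_{\{u\}}^{-1}\,W\,\psi_v\psi_w\psi_{vw},&
P(x_v)&=Z_{\{u\}}^{-1}\,W\,\psi_v\,Z_{\{w\}},\\
P(x_w\dd x_v)&=Z_{\{w\}}^{-1}\,\psi_w\psi_{vw},&
P(x_v\dd x_w)&=Z_{\{u\}}^{-1}\,W'\,\psi_v\psi_{vw}.
\end{align*}
The first three give $P(x_w\dd x_v)=P(x_w\mid x_v)$. The atom with value $W'$ occurs in no query with $I=\emptyset$, because $\{v\}$ is not a chain component. By Theorem~\ref{thm:main}, no product or quotient of observational marginal probabilities equals $P(x_v\dd x_w)$ throughout the model.
\end{example}

\subsection{Markov properties equivalent to factorization}

Let $P$ be a positive distribution, and let $S\subseteq A\subseteq V$ with $|S|\ge2$. We say that $P$ has \emph{no $S$-interaction in $A$} if
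\begin{equation}\label{eq:inter}
\prod_{R\subseteq S}P(x_R,y_{A\bs R})^{(-1)^{|R|}}=1\qquad\text{for all }x\in\cX_S,\ y\in\cX_A.
\end{equation}
This is the conditional multi-independence of \cite{EZNLZ}. For $S=\{u,v\}$ it says that $u\indep v\mid A\bs S$.

The expression of a query $(A,\emptyset,x)$ does not depend on $x$. We say that $S$ is \emph{tied in $A$} if all vertices of $S$ are free in one piece of this expression. Consider the following properties of $P$.
\begin{description}
\item[(IG)] \emph{Global:} $P$ has no $S$-interaction in $A$ whenever $S$ is not tied in $A$.
\item[(IL)] \emph{Local:} for each $v$ there are positive functions $g$ and $\phi_h$ with
\[
P(x_v\mid x_{nd(v)\bs\{v\}})=g(x_{nd(v)\bs\{v\}})\prod_{h\in E_{\{v\}}}\phi_h(x_h).
\]
\item[(IS)] \emph{Setwise:} $P$ has no $S$-interaction in $nd(v)$ whenever $v\in S\subseteq nd(v)$ and $S\notin\cK(\cH)$.
\end{description}
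The statements of (IS) with $|S|=2$ form the usual pairwise Markov property.

\begin{theorem}\label{thm:HC}
Let $\cH$ be a DAH.
\begin{enumerate}[(i)]
\item For positive distributions, $\mathrm{(HF)}\iff\mathrm{(IG)}\iff\mathrm{(IL)}\iff\mathrm{(IS)}$.
\item For almost every $\psi$ and all $S\subseteq A\subseteq V$ with $|S|\ge2$, the distribution $P_\psi$ has no $S$-interaction in $A$ if and only if $S$ is not tied in $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the alternating sum of signatures that belongs to \eqref{eq:inter}. A piece in which some $s\in S$ is not free contributes zero, since the terms for $R$ and $R\cup\{s\}$ cancel. Suppose instead that all of $S$ is free in some piece, and take $x_s\ne y_s$ for all $s\in S$. This piece contributes $2^{|S|}$ different atoms, and by Lemma~\ref{lem:nocancel} no other piece contributes any of them. Theorem~\ref{thm:main} now gives (ii), and shows that (HF) implies (IG).

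Let $A=nd(v)$. Since $A$ is ancestral, its expression has $L=\emptyset$, and the pieces are single factors. No child of $v$ lies in $A$, so the factors whose scope contains $v$ are the $\psi_h$ with $h\in E_{\{v\}}$. Hence (HF) implies (IL). A set $S\notin\cK(\cH)$ with $v\in S$ lies in none of these hyperedges, so (IG) implies (IS). Under (IL), the function $P(x_A)$ is a product of functions that each omit a vertex of such an $S$. So (IL) also implies (IS).

It remains to derive (HF) from (IS). We use M\"obius inversion, as in the standard proof of the Hammersley--Clifford theorem \cite{Lau}. Let $\tau$ be a chain component, and let $A$ be the common value of $nd(v)$ for $v\in\tau$. Then
\[
\log P(x_A)=\sum_{S\subseteq A}\lambda_S(x_S),\qquad
\lambda_S(x_S)=\sum_{R\subseteq S}(-1)^{|S\bs R|}\log P(x_R,0_{A\bs R}).
\]
If $S$ meets $\tau$ and $\lambda_S\not\equiv0$, then $S\in\cK(\cH)$ by (IS). Take $h\supseteq S$ with $H(h)\cap S\neq\emptyset$. No child of $\tau$ lies in $A$, so $T(h)$ misses $\tau$, and thus $h\in E_\tau$. Collect these $\lambda_S$ into functions $\log\psi_h$, $h\in E_\tau$. This gives $P(x_\tau\mid x_{A\bs\tau})=k_\tau(x_\tau\mid x_{pa(\tau)})$. The predecessors of $\tau$ in a well-ordering contain $pa(\tau)$ and lie in $A\bs\tau$. The chain rule therefore gives $P=\prod_\tau k_\tau$.
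\end{proof}

\begin{remark}
Each edge of $(\partial(\cH)_{ant(A)})^m$ lies in the scope of a factor of the expression for $A$. If a separation required by (HG) fails for disjoint sets $A_1,A_2$ given $A_3$, there is a path in the relevant moral graph from $A_1$ to $A_2$ with interior outside $A=A_1\cup A_2\cup A_3$. Its two ends are then tied in $A$. So almost every $P_\psi$ satisfies only the conditional independences listed by (HG). For $\cH=\cH_G$ this is the faithfulness theorem for discrete chain graphs \cite{Pena}.
\end{remark}

\section{Factorization equivalence}\label{sec:equiv}

\subsection{Merging chain components}

In this subsection the state spaces are arbitrary $\sigma$-finite measure spaces. A probability density $f$ \emph{factorizes} according to $\cH$ if $f=\prod_\tau k_\tau$ almost everywhere, for some finite nonnegative measurable potentials. Here $Z_\tau$ is an integral, and $Z_\tau^{-1}$ is read as $0$ where $Z_\tau\in\{0,\infty\}$. We use the convention $0\cdot\infty=0$.

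\begin{lemma}\label{lem:recog}
Let $\tau_1,\dots,\tau_m$ be a well-ordering and let $A_i=\tau_1\cup\dots\cup\tau_i$. If $f$ factorizes, then $f_{A_i}=\prod_{j\le i}k_{\tau_j}$ almost everywhere. Conversely, $f$ factorizes if for every $i$ there are finite nonnegative measurable functions with
\begin{equation}\label{eq:recog}
f_{A_i}=g_i(x_{A_{i-1}})\prod_{h\in E_{\tau_i}}\psi_h(x_h)\quad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
Each $k_\tau$ integrates to $0$ or $1$ over $x_\tau$, so $f_{A_i}\le\prod_{j\le i}k_{\tau_j}$. The left side has integral $1$ and the right side has integral at most $1$, which forces equality. Conversely, \eqref{eq:recog} gives $f_{A_{i-1}}=g_iZ_{\tau_i}$. Where $0<f_{A_{i-1}}<\infty$, it follows that $f_{A_i}=f_{A_{i-1}}k_{\tau_i}$. Where $f_{A_{i-1}}=0$, both sides of this equation vanish almost everywhere.
\end{proof}

The next operation adapts the feasible merging of chain graph components \cite{SRS}. Let $\sigma$ be a chain component with $pa(\sigma)\in\cK(\cH)$. Choose a hyperedge $e\supseteq pa(\sigma)$ whose head meets $pa(\sigma)$, and let $\tau$ be the component containing $H(e)$. To \emph{merge} $\sigma$ with $\tau$ is to replace each $h\in E_\sigma$ by $(T(h)\bs\tau,\ H(h)\cup(T(h)\cap\tau))$.

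\begin{lemma}\label{lem:merge}
Merging produces a DAH with the same body and the same factorizing densities.
\end{lemma}

\begin{proof}
Since $pa(\sigma)\subseteq\tau\cup pa(\tau)$, some well-ordering has $\sigma$ directly after $\tau$. Replacing these two entries by $\tau\cup\sigma$ gives a well-ordering of the new hypergraph, which is therefore acyclic. The body cannot shrink. Any set that might enter it is a subset of $pa(\sigma)$ meeting $\tau$, and $e$ already puts such sets in the body.

Let $A$ be the union of the components before $\tau$. Only the conditions \eqref{eq:recog} for $\tau$, $\sigma$ and $\tau\cup\sigma$ need to be compared. If $f$ factorizes before merging, then $f_{A\cup\tau\cup\sigma}=f_Ak_\tau k_\sigma$. Absorbing $Z_\sigma^{-1}$ into $\psi_e$ gives
\[
f_{A\cup\tau\cup\sigma}=g(x_A)\prod_{h\in E_\tau\cup E_\sigma}\psi_h,
\]
which is \eqref{eq:recog} for $\tau\cup\sigma$. Conversely, this equation is already of the form \eqref{eq:recog} for $\sigma$. Integrating it over $x_\sigma$ gives $f_{A\cup\tau}=gZ_\sigma\prod_{h\in E_\tau}\psi_h$. The left side is finite almost everywhere, so infinite values of $Z_\sigma$ may be replaced by $0$. Absorbing $Z_\sigma$ into $\psi_e$ gives \eqref{eq:recog} for $\tau$.
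\end{proof}

A DAH is \emph{reduced} if $pa(\sigma)\notin\cK(\cH)$ for every chain component $\sigma$. Each merging lowers the number of components. Hence fewer than $|V|$ mergings turn any DAH into a reduced one, which we call a \emph{reduction} of it.

\subsection{Hypercomplexes}

\begin{definition}
A \emph{hypercomplex} of $\cH$ is a pair $(S,C)$ in which $C$ is a block and $S$ is a nonempty subset of $pa(C)$ with $S\notin\cK(\cH)$. It is \emph{minimal} if there is no hypercomplex $(S,C')$ with $C'\subsetneq C$.
\end{definition}

The hypercomplexes with $|S|=2$ are the complexes of the shadow. In what follows, $\cH$ and $\cH'$ are DAHs on $V$, and $pa'$ and $ant'$ refer to $\cH'$.

\begin{lemma}\label{lem:protect}
Suppose that $\cP(\cH)=\cP(\cH')$. Then the two DAHs have the same body $\cK$. Moreover, if $\tau$ is a chain component of $\cH$ and $S\notin\cK$ is a nonempty subset of $pa(\tau)$, then $\tau\cap ant'(S)=\emptyset$.
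\end{lemma}

\begin{proof}
By Theorem~\ref{thm:HC}, $S$ is tied in $A$ if and only if some distribution in the model has an $S$-interaction in $A$. So the two DAHs have the same ties.

Let $|S|\ge2$. If $S\in\cK(\cH)$, then $S$ is tied in every $A\supseteq S$, through a factor $\psi_h$. If $S\notin\cK(\cH)$, then $S$ is not tied in $ant(S)$. Indeed, the pieces for this ancestral set are single factors. A scope containing $S$ would give $S\subseteq pa(\sigma)$ for a component $\sigma\subseteq ant(S)$, against acyclicity. Thus the ties determine the body.

For the second assertion, we have just seen that $S$ is not tied in $ant'(S)$. If $\tau$ met $ant'(S)$, the factor $Z_\tau^{-1}$ of $\cH$ would tie it.
\end{proof}

We shall use the following condition on the ordered pair $\cH,\cH'$.
\begin{quote}
$(*)$ If $(N,C')$ is a hypercomplex of $\cH'$ and $C'$ lies in a chain component $\tau$ of $\cH$, then $N\cap\tau=\emptyset$.
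\end{quote}
A \emph{connector} of a set $R$ is a nonempty connected set that is disjoint from $R$ and adjacent to every vertex of $R$. This notion depends only on the body.

\begin{lemma}\label{lem:peel}
Suppose that $\cH$ and $\cH'$ have the same body $\cK$ and satisfy $(*)$. Let $\tau$ be a chain component of $\cH$, let $R\subseteq\tau\cup pa(\tau)$, and let $C\subseteq\tau$ be an inclusion-minimal connector of $R$. If in $\cH'$ all edges between $R$ and $C$ are arrows into $C$, then $C$ is a block of $\cH'$.
\end{lemma}

\begin{proof}
Suppose not. Let $\sigma$ be the last component that meets $C$ in a well-ordering of $\cH'$, and let $C'\subsetneq C$ be a connected component of $C\cap\sigma$. Let $N$ be the set of vertices of $(R\cup C)\bs C'$ adjacent to $C'$. Then $N\subseteq pa'(C')$. Since $C$ is connected, $N$ contains a vertex $u\in C$, so $(*)$ gives $N\in\cK$.

Take $h\in\cH$ with $N\subseteq h$ and $H(h)\cap N\ne\emptyset$. The set $N\subseteq\tau\cup pa(\tau)$ contains no child of $u$ in $\cH$, so $u\in H(h)$. Hence $u$ is adjacent to all other vertices of $N$. A path in $C$ through $C'$ can thus be rerouted through $u$, and every vertex of $R$ adjacent to $C'$ is adjacent to $u$. So $C\bs C'$ is a smaller connector of $R$, a contradiction.
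\end{proof}

\begin{theorem}\label{thm:equiv}
For two DAHs $\cH$ and $\cH'$ on $V$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\cP(\cH)=\cP(\cH')$ for some choice of finite state spaces with at least two states each;
\item they have the same body and the same minimal hypercomplexes;
\item any reduction of $\cH$ and any reduction of $\cH'$ have the same shadow and the same body;
\item on every product of $\sigma$-finite measure spaces, the same densities, positive or not, factorize according to $\cH$ and $\cH'$.
\end{enumerate}
These conditions can be tested in polynomial time.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The bodies agree by Lemma~\ref{lem:protect}. If $(N,C')$ is a hypercomplex of $\cH'$, the same lemma with the roles exchanged gives $C'\cap ant(N)=\emptyset$. This proves $(*)$.

Let $(S,C)$ be a minimal hypercomplex of $\cH$, with $C$ in the component $\tau$. By acyclicity, all edges between $S$ and $\tau$ are arrows into $\tau$. So $C$ is a minimal connector of $S$. By Lemma~\ref{lem:protect}, these edges are also arrows into $\tau$ in $\cH'$. Lemma~\ref{lem:peel} shows that $(S,C)$ is a hypercomplex of $\cH'$, and it is minimal because $C$ is a minimal connector. The reverse inclusion follows by symmetry.

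(ii)$\Rightarrow$(iii). By Lemma~\ref{lem:merge} and the implication just proved, merging preserves the body $\cK$ and the minimal hypercomplexes. We may therefore assume that $\cH$ and $\cH'$ are reduced. Every hypercomplex $(N,C')$ of $\cH'$ contains a minimal one $(N,C'')$, which is also a hypercomplex of $\cH$. If $C'\subseteq\tau$, this gives $N\subseteq pa(\tau)$. So $(*)$ holds.

Let $\tau$ be a component of $\cH$ with $S=pa(\tau)\ne\emptyset$, and put $A=ant'(S)$. We claim that $\tau\cap A=\emptyset$. Since $S\notin\cK$, there is a minimal hypercomplex $(S,C_0)$ of $\cH$ with $C_0\subseteq\tau$. It is a hypercomplex of $\cH'$ as well, so $C_0\cap A=\emptyset$.

Suppose that $\tau$ meets $A$. The connected component $C_1$ of $\tau\bs A$ that contains $C_0$ is then adjacent to some $u\in\tau\cap A$. Thus $C_1$ is a connector of $R=S\cup\{u\}$, and it contains a minimal connector $C$ of $R$. The set $A$ is ancestral in $\cH'$, contains $R$ and misses $C$. So in $\cH'$ all edges between $R$ and $C$ are arrows into $C$. By Lemma~\ref{lem:peel}, $C$ is a block of $\cH'$, and $(*)$ gives $R\in\cK$. Take $h\in\cH'$ with $R\subseteq h$ and $H(h)\cap R\neq\emptyset$. As $S\notin\cK$, we must have $S\subseteq T(h)$ and $u\in H(h)$. Then every vertex of $S$ is a parent of $u$ in $\cH'$, which contradicts $u\in ant'(S)$.

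The claim shows that every arrow of $\partial(\cH)$ is an arrow of $\partial(\cH')$. By symmetry, and since the adjacencies agree, the shadows are equal.

(iii)$\Rightarrow$(iv). Two DAHs with the same shadow have the same body exactly when, for each component $\tau$, their families $E_\tau$ have the same maximal sets. They then have the same factorizing densities. Now apply Lemma~\ref{lem:merge}. This description also gives a polynomial-time test for (iii).

(iv)$\Rightarrow$(i). A positive distribution on a finite space can factorize only with positive potentials.
\end{proof}

\begin{example}
Order four vertices $a,b,c,d$, and let $\cH$ have a hyperedge $(\{u\},\{v\})$ whenever $u$ precedes $v$. Its only hypercomplex is $(\{a,b,c\},\{d\})$. The $24$ orders give DAHs with the same body and no conditional independences. They define exactly four models, one for each choice of the last vertex.
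\end{example}

\subsection{Comparison with LWF chain graphs}

Theorem~4 of \cite{JLVW} provides one DAH with the factorization of a given chain graph. We can now describe all of them.

\begin{corollary}
Let $G$ be a chain graph and $\cH$ a DAH on $V$.
\begin{enumerate}[(i)]
\item $G$ and $\cH$ have the same factorizing densities on all state spaces if and only if $\cK(\cH)=\cK(\cH_G)$ and $\partial(\cH)$ has the same minimal complexes as $G$.
\item $\mathrm{(HG)}$ implies $\mathrm{(HF)}$ for all positive distributions if and only if $\cK(\cH)=\cK(\cH_{\partial(\cH)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\cH'=\cH_{\partial(\cH)}$. By Theorem~\ref{thm:fry}, the positive distributions satisfying (HG) form $\cP(\cH')$, which contains $\cP(\cH)$. The DAHs $\cH$ and $\cH'$ have the same shadow. By Theorem~\ref{thm:equiv}, their models agree exactly when their bodies do. This proves (ii).

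In (i), necessity follows from Theorem~\ref{thm:equiv}. Conversely, the stated conditions give $\cP(\cH')=\cP(\cH_G)$ by Theorem~\ref{thm:fry}. Hence $\cK(\cH')=\cK(\cH_G)=\cK(\cH)$, and so $\cP(\cH)=\cP(\cH')=\cP(\cH_G)$. Theorem~\ref{thm:equiv} extends this equality to all densities.
\end{proof}

\section{Intervention and equivalence}\label{sec:int}

Theorem~7 of \cite{JLVW} gives a sufficient condition for two DAHs to have the same form of factorization after one intervention. We ask when two DAHs make the same predictions for a whole family of experiments.

Let $\cI$ be a family of subsets of $V$ with $\emptyset\in\cI$. Each system of potentials gives a list of distributions $P_\psi(\,\cdot\dd x_I)$, indexed by $I\in\cI$ and $x_I\in\cX_I$. Two DAHs are \emph{$\cI$-equivalent} if they produce the same set of lists.

For $I\neq\emptyset$, construct $\cH^I$ in two steps. First apply the redirection procedure of \cite{JLVW}: move the vertices of $I$ from the head to the tail of each hyperedge, and delete the hyperedges whose head becomes empty. Then add $(\emptyset,I)$ and restore the singleton hyperedges. Put $\cH^\emptyset=\cH$. The chain components of $\cH^I$ are $I$, if it is nonempty, and the members $B$ of $\cD_I$, whose parent sets are now $bd(B)$. Therefore
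\begin{equation}\label{eq:HI}
\cP(\cH^I)=\{\,q(x_I)\,P_\psi(x_{V\bs I}\dd x_I):\ q\text{ a positive distribution},\ \psi\text{ arbitrary}\,\}.
\end{equation}

\begin{theorem}\label{thm:int}
Two DAHs $\cH_1$ and $\cH_2$ are $\cI$-equivalent if and only if, for every $I\in\cI$, the DAHs $\cH_1^I$ and $\cH_2^I$ have the same body and the same minimal hypercomplexes.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equiv}, the graphical condition says that $\cP(\cH_1^I)=\cP(\cH_2^I)$ for all $I\in\cI$. It is necessary by \eqref{eq:HI}.

For sufficiency, consider any DAH $\cH$ and let $p=P_\psi$. We show that $p$ and the set $\cP(\cH^I)$ determine $P_\psi(\,\cdot\dd x_I)$. Let $B$ be a block in the component $\tau$. Since $p(x_\tau\mid x_{pa(\tau)})=k_\tau$, the conditional distribution of $x_B$ given the rest of $\tau\cup pa(\tau)$ is $k_B$. Hence $k_B=p(x_B\mid x_{bd(B)})$. Every $q\in\cP(\cH^I)$ has the form $q(x_I)\prod_{B\in\cD_I}q_B(x_B\mid x_{bd(B)})$ with probability kernels $q_B$. Apply Gibbs' inequality to each factor. It shows that $\sum_xp(x)\log q(x)$ has a unique maximizer in $\cP(\cH^I)$, namely
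\[
p(x_I)\prod_{B\in\cD_I}p(x_B\mid x_{bd(B)})=p(x_I)\,P_\psi(x_{V\bs I}\dd x_I).
\]

Now take any potentials for $\cH_1$. Since $\emptyset\in\cI$, some potentials for $\cH_2$ give the same $p$. For each $I\in\cI$ the two maximization problems coincide, so the two lists agree. The same holds with $\cH_1$ and $\cH_2$ exchanged.
\end{proof}

The condition in the next corollary is known as the ordered pair condition in the design of causal experiments, as is its connection with Sperner's theorem \cite{HEH}.

\begin{corollary}
The family $\cI$ has the property that all $\cI$-equivalent DAHs on $V$ have the same shadow and body if and only if, for every ordered pair $(u,v)$ of distinct vertices, some $I\in\cI$ contains $v$ but not $u$. The least number of nonempty sets in such a family is the least $m$ with $\binom{m}{\lfloor m/2\rfloor}\ge|V|$.
\end{corollary}

\begin{proof}
The set $I=\emptyset$ determines the body. Let $u\notin I$ and $v\in I$ be adjacent. Then $u\to v$ holds in $\cH$ exactly when $\{u,v\}\notin\cK(\cH^I)$. So the condition is sufficient.

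If it fails for $(u,v)$, compare the DAH with the one hyperedge $(\{u\},\{v\})$ and the DAH with the one hyperedge $(\emptyset,\{u,v\})$. For $u\in I$ they give the same $\cH^I$. For $u,v\notin I$ they give DAHs with the same body and no hypercomplexes. By Theorem~\ref{thm:int} they are $\cI$-equivalent, although their shadows differ.

The condition says that the sets $\{I\in\cI:v\in I\}$, $v\in V$, are pairwise incomparable. Sperner's theorem \cite{Sperner}, that the largest antichain of subsets of an $m$-set has $\binom{m}{\lfloor m/2\rfloor}$ members, gives the count.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

The observational and interventional marginals of a Bayesian hypergraph factor uniquely into atoms. This determines every multiplicative identity among them. It also yields a complete Markov property equivalent to the factorization, together with graphical criteria for equivalence.

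Theorem~\ref{thm:main} assumes finite state spaces and positive potentials. It does not decide general polynomial identities, such as the rank conditions caused by an unobserved variable with few states. It would be useful to know how far signatures can be extended in that direction, and which additional identities appear in restricted families such as Noisy-OR. Another task is to design a learning algorithm based on tests of \eqref{eq:inter}, with the reduced DAH as its target.

\end{document}
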